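# Global Convergence of Oja's Subspace Rule Up To and Beyond the Critical Learning Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The learning rate $\eta$ of a Hebbian network for principal component analysis (PCA) is limited by the largest eigenvalue $\lambda_1$ of the input correlation matrix: for $\eta\lambda_1>1$ the desired weights are unstable. In this paper, the global behavior of Oja's averaged subspace rule, which is equivalent to gradient descent for symmetric matrix factorization, is determined on both sides of this limit, in every dimension and for any number of neurons. For $\eta\lambda_1\le1$, almost every initial weight matrix in a large explicit region leads to the principal subspace, so the local limit is also the global one. For $1<\eta\lambda_1\le3/\sqrt2-1$, the weights no longer converge, but they still find the principal subspace exactly and settle into an explicit oscillation of period two. The initial weights need not be small or aligned with the eigenvectors, and any number of components may be unstable. The proof rests on a Lyapunov function that is blind to the oscillation.**

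## I. Introduction

PRINCIPAL component analysis represents data by their projection onto the leading eigenvectors of the correlation matrix. A layer of linear neurons can learn this projection by Oja's one-unit rule [2], its symmetric extension known as the subspace rule [3], or Sanger's algorithm [4]. In each case the user must choose a learning rate. A small rate wastes time, and a large one may destroy the solution.

Chen and Chang [1] showed that the decisive quantity is $\beta=\eta\lambda_1$, and they designed an algorithm that controls it by estimating the eigenvalue. For one neuron, they found that convergence fails for $\beta>1$. Their convergence argument requires $\beta<2(\sqrt2-1)\approx0.83$ and a step that rescales long weight vectors. Two questions arise from their analysis. Is $\beta=1$ the true limit for global convergence, also for a network of coupled neurons? And when the weights fail to converge, has the network really failed to learn?

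The differential equation associated with the subspace rule is well understood [5], but it contains no learning rate. In discrete time, boundedness was studied in [6], and the one-unit rule in [7] and [8]. The same questions have arisen for gradient descent on matrix factorization, where $\beta=1$ is called the edge of stability [9]. Global results for small steps go back at least to [10]. Beyond the edge, Chen and Bruna [11] proved convergence to a cycle of period two for a scalar when $1<\beta<3/\sqrt2-1$, and they reported such cycles for matrices as observations. Ghosh *et al.* [12] analyzed matrix cycles with the singular vectors already aligned to the target. The results of [13] are local. The global results of [14] and [15] concern scalar or rank-one factorizations, with a scalar, rank-one or isotropic target. To our knowledge, no earlier result shows that arbitrary initial weights of higher rank become aligned while they oscillate.

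In this paper, both questions are answered for the averaged subspace rule. We show that $\beta=1$ is the exact limit for global convergence of the weights. We also show that the principal subspace is still learned beyond it, throughout the range that [11] treated for a scalar. The range of $\beta$ and the admissible initial weights do not depend on the dimension, the number of neurons, the eigenvalue gaps or the eigenvalue spread.

Section II gives the background and two general tools. The main theorem is stated and proved in Section III. Section IV treats estimated statistics and gives examples, and Section V concludes the paper.

## II. Mathematical Background and Previous Work

Let $C$ be the $n\times n$ input correlation matrix, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n\ge0$ and $\lambda_1>0$. Put $\lambda_{n+1}=0$. The weights of $m\le n$ neurons form the columns of $W$. Averaged over the inputs, or applied to a batch, the subspace rule is

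$$W'=W+\eta(I-WW^\top)CW. \tag{1}$$

A prime always denotes the next iterate. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A scalar in a matrix expression stands for that multiple of $I$.

For $m=1$, (1) is the mean recursion analyzed in [1]. Along the first eigenvector, $z=\|W\|^2$ obeys $z'=[1+\beta(1-z)]^2z$. The constant $2(\sqrt2-1)$ of [1] is the point beyond which $|z-1|$ can increase. The angle to the first eigenvector is shown there to decrease as long as $\|W\|^2\le1/2+1/\beta$.

Set $D=\eta C$, $d_i=\eta\lambda_i$, $B=I+D$ and $b=1+\beta$. The familiar substitution $Y=D^{1/2}W$ turns (1) into

$$Y'=Y+(D-YY^\top)Y. \tag{2}$$

This is gradient descent on $\frac14\|D-YY^\top\|_F^2$. We study (2) for arbitrary $Y\in\mathbf R^{n\times m}$. With

$$X=YY^\top,\qquad S=Y^\top Y,\qquad A=B-X,$$

it reads

$$Y'=AY,\qquad X'=AXA. \tag{3}$$

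Two general facts will be needed. The first is a form of the chain transitivity of limit sets [16], a tool also used in [15]. The second is a version, with symmetry, of the avoidance of unstable points [17].

*Proposition 1:* Let $T$ be a continuous map of a Euclidean space, and let $x(t)$ be a bounded sequence with $x(t+1)-T(x(t))\to0$. Let $K$ be its set of limit points, and let $V:K\to\mathbf R$ be continuous.

a) $T(K)=K$.

b) Suppose that, on $K$, $V(x)\ge c$ implies $V(Tx)>c$. If $V\ge c$ somewhere on $K$, then $V>c$ on all of $K$.

c) Suppose that $V(Tx)\ge V(x)$ on $K$, and that $V$ takes finitely many values on the set where equality holds. Then equality holds on all of $K$.

*Proof:* See Appendix. □

A fixed point is called *unstable* if the derivative there has an eigenvalue of modulus greater than one.

*Proposition 2:* Let $\Phi_t$ be polynomial maps of a Euclidean space whose Jacobian determinants are not identically zero. Suppose that $\Phi_t\to\Phi$ in $C^1$ on bounded sets, and that all these maps commute with a compact group $\mathcal G$ of linear isometries. If $y_*$ is an unstable fixed point of $\Phi$, then the set of $y(0)$ for which $y(t+1)=\Phi_t(y(t))$ approaches $\mathcal Gy_*$ has measure zero.

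*Proof:* See Appendix. □

## III. Global Behavior of the Subspace Rule

Put $b_*=3/\sqrt2$ and $l=1/\sqrt2$. Let $\zeta_0=0$ if $\beta\le1$ and $\zeta_0=1/7$ otherwise. The region of initial weights is

$$\mathcal D=\{Y:\ YY^\top\prec(1-\zeta_0)I+D\}=\{Y:\ A\succ\zeta_0\}.$$

We call a matrix *principal* if it equals $\sum_{i\le m}x_iv_iv_i^\top$, where $v_1,\dots,v_m$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_m$ and

$$x_i=d_i\ \text{ if } d_i\le1,\qquad x_i^2-(1+d_i)x_i+1=0\ \text{ if } d_i>1. \tag{4}$$

One step of (3) fixes each $x_i$ of the first kind and exchanges the two roots of the second kind.

**Theorem:** Let $0<\beta\le3/\sqrt2-1$.

a) For every $Y(0)\in\mathcal D$, the iterates of (2) stay in $\mathcal D$ and $Y(t+2)-Y(t)\to0$.

b) For almost every $Y(0)\in\mathcal D$, every limit point of $Y(t)Y(t)^\top$ is principal.

c) If also $\lambda_1>\cdots>\lambda_{m+1}$ and $d_i\ne1$ for $i\le m$, then for these $Y(0)$ the sequences $Y(2t)$ and $Y(2t+1)$ converge exponentially.

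Moreover, for any $\beta>1$, the set of all $Y(0)$ for which $Y(t)$ converges has measure zero.

**Corollary:** Let $0<\beta\le3/\sqrt2-1$ and $\lambda_m>\lambda_{m+1}$. For almost every $W(0)$ with $\|W(0)\|^2\le1/2+1/\beta$, the column space of $W(t)$ in (1) converges to the principal subspace. Every limit point of $WW^\top$ has the form $\sum_{i\le m}(x_i/d_i)v_iv_i^\top$. For $\beta\le1$, $WW^\top$ converges to the principal projector.

*Remarks:*

i) For $\beta\le1$, the principal matrices are the best approximations of $D$ of rank at most $m$. Thus gradient descent finds the global minimum up to and including the critical step size.

ii) The ball in the Corollary is the one used in [1], but no rescaling step is applied.

iii) The mechanism is the following. Define

$$F(A)=\|B-A-A^{-1}\|_F^2. \tag{5}$$

Then $F(A^{-1})=F(A)$, and by (10) below, (3) gives

$$A'=A^{-1}-\tfrac12\nabla F(A^{-1}).$$

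Each iteration is therefore an inversion followed by a gradient step on $F$. The inversion carries the oscillation and leaves $F$ unchanged.

The function $F$ need not decrease on all of $\mathcal D$, so the proof proceeds in stages. We first confine the limit set and show that the column space is invariant on it. We then show that $F$ decreases there. Finally, we list the possible limits and exclude the unwanted ones. In Propositions 3–7 we assume $b\le b_*$ and $Y(0)\in\mathcal D$, and $K$ denotes the set of limit points of $X(t)$.

*Proposition 3:* The region $\mathcal D$ is invariant. On $K$ we have $A\succeq l$ and $X\preceq\sqrt2$, and $X$ vanishes on the kernel of $D$.

*Proof:* Suppose $A\succeq\zeta$ with $\zeta_0<\zeta\le l$, and let $Q=A-\zeta$. Since $X\preceq b-A$,

$$\|Q^{1/2}Y\|^2\le\|Q(b-A)\|\le(b-\zeta)^2/4.$$

Apply the Cauchy–Schwarz inequality to $Y'^\top u=Y^\top Qu+\zeta Y^\top u$. This gives

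$$X'\preceq\rho\,(Q+X)=\rho\,(B-\zeta),\qquad \rho=\zeta^2+(b-\zeta)^2/4.$$

The function $\rho$ is strictly convex in $\zeta$, and it is at most one at $\zeta=\zeta_0$ and at $\zeta=l$. Hence $\rho\le1$, with strict inequality for $\zeta<l$. Since $B\succeq I$,

$$A'\succeq(1-\rho)B+\rho\zeta\succeq\zeta+(1-\rho)(1-\zeta). \tag{6}$$

So $\mathcal D$ is invariant, the orbit is bounded, and $\min_K\lambda_{\min}(A)>\zeta_0$. If this minimum were below $l$, then (6) would contradict Proposition 1a). Thus $A\succeq l$ and $X\preceq b-l\le\sqrt2$ on $K$.

Now let $Du=0$ and $\|u\|=1$. Then $Y'^\top u=(I-S)Y^\top u$, so on $K$

$$u^\top X'u\le u^\top Xu-(2-\sqrt2)\|Xu\|^2 .$$

By Proposition 1a), the maximum of $u^\top Xu$ on $K$ must be zero. □

In Propositions 4–7 we may therefore restrict all matrices to the range of $D$, where $D\succ0$.

*Proposition 4:* All matrices in $K$ have the same rank, and the nonzero eigenvalues of $D^{-1/2}XD^{-1/2}$ lie in $[1/2,\,8/5]$.

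*Proof:* Factor a nonzero $X\in K$ as $YY^\top$ with $Y$ of full column rank, and let $W=D^{-1/2}Y$. The eigenvalues in question are those of $\Pi=W^\top W$. The rank is preserved by (3), since $A\succ0$. From $W'=W(I-S)+DW$ we obtain

$$\Pi'=(I-S)\Pi(I-S)+S-S^2+Y^\top AY .$$

Here $0\prec S\preceq\sqrt2$ and $lS\preceq Y^\top AY\preceq bS-S^2$. If $\Pi\succeq c$ with $0<c<1/2$, then

$$\Pi'\succeq c+S\,[1+l-2c-(1-c)S]\succeq c+(2-\sqrt2)(\tfrac12-c)S\succ c. \tag{7}$$

If $\Pi\preceq c$ with $c\ge8/5$, then

$$\Pi'\preceq c+S\,[1+b-2c+(c-2)S]\prec c, \tag{8}$$

because the bracket is affine in $S$ and negative at $0$ and at $\sqrt2$.

Let $k$ be the largest rank on $K$, which we may assume positive. Let $V$ be the $k$th largest eigenvalue of $D^{-1/2}XD^{-1/2}$. By (7) and Proposition 1b) with a small $c$, $V$ is positive on $K$. So the rank is constant. By Proposition 1a), (7) and (8) then exclude a minimal eigenvalue below $1/2$ and a maximal one above $8/5$. □

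The next result is a counterpart, for subspaces, of the angle argument in [1].

*Proposition 5:* For $X\in K$, the range $\mathcal V$ of $X$ is invariant under $D$. Hence $X'$ has the same range.

*Proof:* The orthogonal projector $P$ onto $\mathcal V$ is continuous on $K$ by Proposition 4. With respect to $\mathcal V\oplus\mathcal V^\perp$, write

$$D=\begin{pmatrix}H&R^\top\\R&H_2\end{pmatrix},\qquad A=\begin{pmatrix}A_1&R^\top\\R&I+H_2\end{pmatrix}.$$

The range of $X'$ is the graph of $Z=RA_1^{-1}$. With $U=Z^\top Z$,

$$\begin{aligned}\operatorname{tr}P'D-\operatorname{tr}PD&=\operatorname{tr}\big[(I+U)^{-1}(A_1U+UA_1-UH+Z^\top H_2Z)\big]\\&\ge\operatorname{tr}\big[(I+U)^{-1}U(2A_1-H)\big].\end{aligned}$$

Since $2A_1-H\succeq\sqrt2-\beta>0$, the trace increases strictly unless $R=0$. When $R=0$, $\operatorname{tr}PD$ is a sum of eigenvalues of $D$, so it takes finitely many values. Proposition 1c) gives $R=0$ on $K$. □

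In the next two proofs all matrices are restricted to $\mathcal V$. There $X=YY^\top$ with $Y$ square and invertible. Let $\Delta=A'-A=X-X'$.

*Proposition 6:* For $X\in K$, we have $A\preceq\sqrt2$ and $\Delta^2\preceq1.39\,X$ on $\mathcal V$.

*Proof:* Let $\zeta$ be the maximum over $K$ of the largest eigenvalue of $A$ on $\mathcal V$, and suppose $\zeta>\sqrt2$. With $Q=\zeta-A$,

$$\|Q^{1/2}Y\|^2\le\sqrt2(\zeta-l)=\sqrt2\zeta-1.$$

The Cauchy–Schwarz inequality applied to $\zeta Y=Y'+QY$ gives

$$\zeta^2X\preceq\sqrt2\zeta\,(X'+Q)=\sqrt2\zeta\,(X+\zeta-A').$$

Thus $\zeta-A'\succeq(\zeta/\sqrt2-1)X\succ0$ throughout $K$, contrary to Proposition 1a). So the spectrum of $A$ lies in $[l,\sqrt2]$.

Let $E=A-I=D-X$. Then $\Delta=-XE-EXA$, and

$$\|Y^{-1}\Delta\|\le\|Y^\top E\|+\|Y^{-1}E\|\,\|XA\|. \tag{9}$$

We bound the three norms by using $X\preceq b_*-A$. All maxima below are over $a\in[l,\sqrt2]$.

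First,

$$\|Y^\top E\|^2=\|EXE\|\le\max\,(a-1)^2(b_*-a)=b_*-2<0.35^2 .$$

Second, Proposition 4 gives $\frac12D\preceq X\preceq\frac85D$, that is, $-\frac38X\preceq E\preceq X$. So $\tilde E=Y^{-1}EY^{-\top}$ has its spectrum in $[-\frac38,1]$, and $\tilde E^2\preceq\frac38+\frac58\tilde E$. Therefore

$$EX^{-1}E\preceq\tfrac38X+\tfrac58E\preceq\tfrac38b_*-\tfrac58+\tfrac14A\preceq0.525,$$

and $\|Y^{-1}E\|<0.73$.

Third, for unit vectors $u$ and $v$, polarization gives (compare [18])

$$u^\top XAv\le\tfrac14(u+Av)^\top(b_*-A)(u+Av)\le\tfrac12\max\,(1+a^2)(b_*-a)<1.13 .$$

The last maximum is attained at $a=(b_*+\sqrt{3/2})/3$.

By (9), $\|Y^{-1}\Delta\|^2<(0.35+0.73\cdot1.13)^2<1.39$. This is the assertion. □

We can now prove the central inequality. Let $\Omega=A'-A^{-1}$ and $N=\Omega A'^{-1}\Omega\succeq0$, both taken on $\mathcal V$.

*Proposition 7:* For $X\in K$,

$$F(A')\le F(A)-0.03\operatorname{tr}(XN).$$

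In particular, $F$ decreases strictly unless $A'=A^{-1}$ on $\mathcal V$.

*Proof:* On $\mathcal V^\perp$ we have $A'=A$, so only $\mathcal V$ contributes to the change of $F$. Let $M=B-A-A^{-1}=X-A^{-1}$. By (3),

$$AMA=X'-A=X-A',\qquad \Omega=M-AMA. \tag{10}$$

The symmetric matrix $\Gamma=M-M'$ satisfies

$$\Gamma=\Omega-(A-A'^{-1})=\Omega-A\Omega A'^{-1}. \tag{11}$$

Substituting $A'^{-1}=A-A'^{-1}\Omega A$ gives $\Gamma=\Omega-A\Omega A+ANA$. Hence, by (10),

$$\operatorname{tr}(M\Gamma)=\|\Omega\|_F^2+\operatorname{tr}[(X-A')N].$$

Choose an orthonormal basis in which $A'=\operatorname{diag}(p_i)$. Since $F(A')-F(A)=\|\Gamma\|_F^2-2\operatorname{tr}(M\Gamma)$, we obtain the identity

$$F(A')-F(A)=\sum_{i,j}\Big[\Gamma_{ij}^2+\frac{(p_i-p_j)^2}{p_ip_j}\,\Omega_{ij}^2\Big]-2\operatorname{tr}(XN). \tag{12}$$

To bound the sum, note from (11) that $\Delta\Omega=\Gamma A'+A'\Omega-\Omega A'$. Thus

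$$\operatorname{tr}(\Delta^2N)=\|\Delta\Omega A'^{-1/2}\|_F^2=\sum_{i,j}\Big[\sqrt{p_j}\,\Gamma_{ij}+\frac{p_i-p_j}{\sqrt{p_j}}\,\Omega_{ij}\Big]^2 .$$

The cross terms $2(p_i-p_j)\Gamma_{ij}\Omega_{ij}$ are antisymmetric in $i,j$ and cancel. Since every $p_i\ge l$, what remains is at least $l$ times the sum in (12). Therefore

$$F(A')-F(A)\le\operatorname{tr}\big[(\sqrt2\,\Delta^2-2X)N\big],$$

and Proposition 6 completes the proof. □

We return to the full space. Call $X\succeq0$ a *cycle matrix* if its range $\mathcal V$ is invariant under $D$ and, on $\mathcal V$, $A\succ0$ and $A'=A^{-1}$. If $YY^\top$ is a cycle matrix, then $Y''=Y$. The next two propositions hold for every $\beta$.

*Proposition 8:* For a cycle matrix $X$, the space splits into orthogonal lines and planes, invariant under $D$ and $X$, of the following types. On a line, $d$ and $x$ denote the eigenvalues of $D$ and $X$.

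0. A line with $x=0$.
1. A line with $x=d>0$.
2. A line with $d>1$ and $x^2-(1+d)x+1=0$.
3. A plane on which, in an orthonormal basis and for some $a>1$ and $w>0$,

$$X=\begin{pmatrix}1/a&w\\w&a\end{pmatrix},\qquad B=\begin{pmatrix}a+1/a&w\\w&a+1/a\end{pmatrix}.$$

Up to conjugation by orthogonal matrices that commute with $D$, there are finitely many cycle matrices.

*Proof:* The space $\mathcal V^\perp$ splits into lines of type 0. On $\mathcal V$, (10) gives $M=AMA$. So $M$ maps the eigenspace of $A$ for $a$ into that for $1/a$.

The eigenspace for $a=1$ is invariant under $B=A+A^{-1}+M$. On it $X=D$, which gives type 1.

For $a>1$, take a singular value decomposition of the block of $M$ between the eigenspaces for $a$ and $1/a$. Each positive singular value $w$ gives a plane of type 3. On the remaining lines $M=0$, so $X=A^{-1}$ and $B=X+X^{-1}$. This is type 2.

On a plane, $B$ has the eigenvalues $a+1/a\pm w$, and these determine $a$ and $w$. Hence only finitely many lists of blocks occur. Two matrices with the same list are conjugate by an orthogonal matrix that commutes with $D$. □

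*Proposition 9:* If $YY^\top$ is a cycle matrix that is not principal, then $Y$ is an unstable fixed point of the twice iterated map (2).

*Proof:* The derivatives of (2) and of the second map in (3) are

$$\delta\mapsto B\delta-\delta S-Y(\delta^\top Y+Y^\top\delta),\qquad \Xi\mapsto A\Xi A-AX\Xi-\Xi XA. \tag{13}$$

Suppose first that a plane of type 3 occurs. After multiplying $Y$ on the right by an orthogonal matrix, two columns span this plane and the others are orthogonal to it. Perturbing these two columns within the plane reduces the problem to $n=m=2$. There $Y\mapsto YY^\top$ is a submersion, so it suffices to show instability in $X$.

Let $J$ exchange the two coordinates. Then $JBJ=B$ and $JX'J=X$. Thus $X$ is fixed by the map $X\mapsto JX'J$, whose square is the twice iterated map. In the coordinates $(\Xi_{11},\Xi_{22},\Xi_{12})$ its derivative is

$$L=\begin{pmatrix}0&a^{-2}-2&-2w/a\\a^2-2&0&-2aw\\-w/a&-aw&-1\end{pmatrix},\qquad\det(I+L)=-8w^2<0 .$$

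Since $\det(sI+L)\to+\infty$ as $s\to+\infty$, $L$ has a real eigenvalue below $-1$.

Suppose next that only lines occur. We may assume that the nonzero columns of $Y$ are $\sqrt{x_i}\,v_i$, where the $v_i$ are eigenvectors of $D$ with eigenvalues $d_i$, in any order. Put $a_i=1+d_i-x_i>0$, so that $a_ia_i'=1$. Because $X$ is not principal, one of the following cases occurs. In each case (13) gives a two-step multiplier greater than one.

- A line of type 1 has $d_i>1$. Perturbing column $i$ along $v_i$ gives $(1-2d_i)^2$.
- An eigenvector $v_j\perp\mathcal V$ has $d_j>d_i$ for a nonzero column $i$. Perturbing that column along $v_j$ gives $(a_i+d_j-d_i)(a_i'+d_j-d_i)$.
- An eigenvector $v_j\perp\mathcal V$ has $d_j>0$, and $Y$ has a zero column. Perturbing that column along $v_j$ gives $(1+d_j)^2$. □

*Proof of the Theorem:* By Proposition 8, $F$ takes finitely many values on cycle matrices. Proposition 7 and Proposition 1c), applied to $-F$, show that $K$ consists of cycle matrices. So every limit point of the bounded sequence $Y(t)$ satisfies $Y''=Y$. This proves a).

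Let $\mathcal G$ be the group of maps $Y\mapsto O_1YO_2$, with $O_1,O_2$ orthogonal and $O_1D=DO_1$. It commutes with (2). The $Y$ for which $YY^\top$ is a cycle matrix form finitely many compact $\mathcal G$-orbits. By a), $Y(2t)$ approaches a single one of them. The derivative of (2) at $Y=0$ is invertible, so Proposition 2 applies to the twice iterated map. By Proposition 9, the orbit approached is principal for almost every $Y(0)$. Its image under (2) is also principal, and b) follows.

Under the assumptions of c) there are finitely many principal matrices, so $X(2t)$ converges to one of them. Work in an ordered eigenbasis of $D$. The tangent space to the manifold of positive semidefinite matrices of rank $m$ has the coordinates $\Xi_{ij}$ with $i\le m$ and $i\le j$. By (13), one step multiplies $\Xi_{ij}$ by $a_ia_j-a_ix_i-a_jx_j$, where $x_j=0$ and $a_j=1+d_j$ for $j>m$. If $i\le m$ and $d_i>1$, then $a_ix_i=1$ and $a_i+1/a_i=1+d_i$. The two-step multipliers are therefore as follows.

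| Case | Multiplier |
|---|---|
| $d_i<1$ and $j\le m$ | $(1-d_i-d_j)^2$ |
| $d_i<1$ and $j>m$ | $(1-d_i+d_j)^2$ |
| $d_i>1$, and $d_j<1$ or $j>m$ | $1-(1+d_j)(d_i-d_j)$ |
| $d_j>1$ and $j\le m$ | $5-2(r+1/r)$, with $r=a_ia_j$ |

In the third row, $0<(1+d_j)(d_i-d_j)\le b^2/4<2$. In the last row, $r\in[1/2,2]$ and $r\ne1$. So all multipliers have modulus less than one, and $X(2t)$ converges exponentially. The quantity $\|Y''-Y\|_F^2=\operatorname{tr}[(A'A-I)X(AA'-I)]$ is a polynomial in $X$ that vanishes at the limit. It therefore decays exponentially along even times, which proves c).

Finally, let $\beta>1$ be arbitrary. At a fixed point of (2) we have $DY=YS$, so $X$ is a cycle matrix with lines of types 0 and 1 only. It is not principal, since $x_1=d_1$ violates (4). Propositions 8, 9 and 2 give the last assertion. □

*Proof of the Corollary:* Initially $A=I+D^{1/2}(I-WW^\top)D^{1/2}\succeq\beta/2>\zeta_0$. Split $W=W_1+W_0$ along the range and the kernel of $C$. Then $W_1\mapsto Y$ is a linear bijection onto the matrices with columns in the range of $C$. Apply the Theorem in that range, together with Fubini's theorem. This gives the stated limit points for $W_1W_1^\top$. The spectrum of $S$ is eventually confined to a compact subset of $(0,2)$, and $W_0'=W_0(I-S)$. Hence $W_0\to0$. □

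## IV. Estimated Statistics and Examples

In practice $C$ and $\lambda_1$ are estimated from the data, and the learning rate is set from the estimate, as proposed in [1]. The result survives this.

*Proposition 10:* Let $C$ have distinct positive eigenvalues, and let $0<\beta\le3/\sqrt2-1$. There is an $\varepsilon>0$ with the following property. If $\|D_t-D\|\le\varepsilon$ for all $t$ and $D_t\to D$, then the conclusions of the Corollary hold for

$$W'=W+(I-WW^\top)D_tW$$

and almost every $W(0)$ with $\|W(0)\|\le1$.

*Proof:* Keep the coordinates $Y=D^{1/2}W$. By (6), the map (2) sends the compact set $\{A\succeq1/2\}$, which contains $Y(0)$, into its interior. This set is therefore invariant under the perturbed maps when $\varepsilon$ is small.

The description of $K$ in Section III used only Proposition 1 and a bound $A\succeq\zeta>\zeta_0$ on $K$. So $K$ again consists of cycle matrices, of which there are now finitely many. The perturbed maps commute with right multiplication by orthogonal matrices, and their derivatives at zero are invertible. Propositions 9 and 2, applied with this group to consecutive pairs of steps, exclude the nonprincipal limits. □

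For instance, let $\hat C_t$ be the sample correlation matrix of the first $t_0+t$ patterns of an independent, identically distributed stream. Take $D_t=\beta\hat C_t/\lambda_1(\hat C_t)$. By the strong law of large numbers, the hypothesis of Proposition 10 holds with probability tending to one as $t_0\to\infty$.

Two exactly computed examples illustrate the results. First, take $n=m=1$ and $\beta=1$. One step sends $z=1.1$ to $z=0.891$. So the error grows, and neither the argument of [1] nor descent of the squared error applies. The Corollary nevertheless gives convergence.

Second, take $n=4$, $m=3$ and

$$(d_1,d_2,d_3,d_4)=(13/12,\ 21/20,\ 10^{-6},\ 0).$$

Two components are unstable, and the spread of the desired eigenvalues exceeds $10^6$. For almost every admissible start, the left singular vectors of $W(t)$ converge to $\pm v_1,\pm v_2,\pm v_3$. In the limit, the squared singular values behave as follows:

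- along $v_1$, the value alternates between $9/13$ and $16/13$;
- along $v_2$, it alternates between $16/21$ and $25/21$;
- along $v_3$, it equals one.

The first two oscillate in phase or in opposition, and both cycles are attracting. There is also a cycle of type 3, with $a+1/a=31/15$ and $w=1/60$, whose singular vectors are not eigenvectors of $C$. By Propositions 9 and 2, it attracts only a set of measure zero.

## V. Conclusion

The global behavior of the averaged subspace rule has been determined for $\eta\lambda_1\le3/\sqrt2-1$. The value $\eta\lambda_1=1$ is the exact limit for convergence of the weights, but it is not the limit for learning. Beyond it, the network still finds the principal subspace without error, and only the singular values of the unstable components oscillate.

Some questions remain. The scalar cycle has two-step multiplier $9-2b^2$, so it stays attracting for $\beta<\sqrt5-1\approx1.236$. Our estimates do not cover the interval from $3/\sqrt2-1\approx1.121$ to that value. We have not bounded the length of the transient. Nor do the results apply to the pattern-by-pattern rule with a constant learning rate, whose fluctuations do not vanish.

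## Appendix

*Proof of Proposition 1:* Suppose $x(t_k)\to x$. Then $x(t_k+1)\to Tx$, and any limit point of $x(t_k-1)$ is a preimage of $x$ in $K$. This proves a).

For b), let $y(t)$ be a point of $K$ nearest to $x(t)$. Then $y(t+1)-T(y(t))\to0$. By compactness, $V(Tx)\ge c+\epsilon$ on $K\cap\{V\ge c\}$ for some $\epsilon>0$. So for large $t$, $V(y(t))\ge c$ implies $V(y(t+1))>c$. Some point of $K$ has $V>c$, so $V(y(t))>c$ for infinitely many $t$, and hence for all large $t$. Thus $V\ge c$ on $K$, and a) gives $V>c$.

For c), suppose that $V$ is not constant. Choose $c$ strictly between its minimum and maximum, and different from the finitely many exceptional values. Then b) gives $V>c$ on $K$, a contradiction. □

*Proof of Proposition 2:* Let $\mathcal O=\mathcal Gy_*$, and let $\mathcal N$ be the normal space to $\mathcal O$ at $y_*$. By the inverse function theorem, there is a smooth submersion $\pi$ from a neighborhood of $y_*$ into $y_*+\mathcal N$ with the following properties: $\pi(y)\in\mathcal Gy$, $\|\pi(y)-y_*\|=\operatorname{dist}(y,\mathcal O)$, and $d\pi(y_*)$ is the orthogonal projection onto $\mathcal N$.

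Put $\Psi_t=\pi\circ\Phi_t$ on a small ball about $y_*$ in $y_*+\mathcal N$, for large $t$. If an orbit of $(\Phi_t)$ starts near $y_*$ and stays close to $\mathcal O$, then by equivariance the corresponding orbit of $(\Psi_t)$ stays close to $y_*$.

The map $\Phi$ fixes $\mathcal O$ pointwise. So the derivative $L$ of $\pi\circ\Phi$ on $\mathcal N$ retains the unstable eigenvalue. Split $\mathcal N=\mathcal N_1\oplus\mathcal N_2$ into $L$-invariant subspaces, where $\mathcal N_1\ne0$ belongs to the eigenvalues of modulus greater than one. Choose norms and constants $\mu_1>\mu_2>1$ such that $L$ expands $\mathcal N_1$ by at least $\mu_1$ and has norm at most $\mu_2$ on $\mathcal N_2$. Use the maximum of the two norms on $\mathcal N$.

On a small ball and for large $t$, $\Psi_t-L$ has Lipschitz constant below $(\mu_1-\mu_2)/2$. Consider two distinct points of this ball whose difference has an $\mathcal N_1$ component at least as large as its $\mathcal N_2$ component. This property is preserved while both orbits stay in the ball, and the $\mathcal N_1$ component grows by a factor of at least $(\mu_1+\mu_2)/2$ at each step. So the two orbits cannot both stay in the ball.

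Each translate of $\mathcal N_1$ therefore contains at most one point that stays in the ball from a given large time on. By Fubini's theorem these points form a null set. Since $\pi$ is a submersion and $\mathcal O$ is compact, the points that stay close to $\mathcal O$ from that time on also form a null set.

Finally, each $\Phi_t$ is a local diffeomorphism outside a null set, so preimages of null sets are null. A countable union over the starting times completes the proof. □
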